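# A sharp angle threshold for an optimal power flow problem on paths of identical lines

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study optimal power flow with fixed voltage magnitudes and bounds on the active injections. On a tree, the semi-definite relaxation of a feasible instance is known to be exact if the angle limit of every line of admittance $g-jb$, $b>g>0$, is at most $\alpha=\arctan(b/g)$. We show that $\alpha$ is also a computational threshold. For every common angle limit in $(\alpha,\pi/2]$ and every $\varepsilon\in(0,1)$, the minimum loss of a feasible network of $m$ nodes is NP-hard to approximate within a factor $m^{1-\varepsilon}$, the constraints being enforced exactly. This holds on paths of identical lines with unit voltages, with injection bounds drawn from a fixed list of at most 21 intervals. For the admittance $3-4j$ and a dense set of limits, all data can be taken rational, so the problem is strongly NP-hard on paths. At the limit $\alpha$ itself, we give a family for which the relaxation is exact, but a doubly exponentially small violation of one constraint can halve the optimal value.

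**Keywords** Optimal power flow · Distribution network · Convex relaxation · Hardness of approximation

**Mathematics Subject Classification** 90C22 · 90C26 · 90C35 · 68Q17

## 1 Introduction

The optimal power flow (OPF) problem asks for the cheapest operating point of an electrical network. Its constraints are non-convex. A standard approach, proposed in Bai et al. (2008), writes them in terms of a positive semi-definite matrix of rank one and drops the rank condition. One then wants to know when this semi-definite program (SDP) is exact.

For trees, Zhang and Tse (2013) answer this question under restrictions on the lower bounds of the injections. In Lavaei et al. (2014), the voltage magnitudes are fixed, and these restrictions are replaced by the condition $\overline\theta<\alpha$ on the angle limit of each line, where $\alpha=\arctan(b/g)$ [see also Low (2014)]. Desveaux and Handa (2023) point out a gap in that argument and prove exactness under the condition $\overline\theta\le\alpha$. Their numerical tests use $\overline\theta=\alpha$.

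Two-node examples in these papers show that the relaxation can fail when $\overline\theta>\alpha$. They leave open whether a stronger relaxation, or another algorithm, could go beyond $\alpha$. The hardness theorems closest to this question concern other settings:

- Lehmann et al. (2016) prove weak NP-hardness of feasibility on stars. They use reactive power constraints, and encode a Subset Sum instance in the admittances.
- Bienstock and Verma (2019) prove strong NP-hardness of feasibility without reactive constraints, but on networks with cycles.

Our main result is that, unless P = NP, no polynomial-time method goes beyond $\alpha$. For any fixed $b>g>0$ and $\overline\theta\in(\alpha,\pi/2]$, feasibility is NP-hard, and so is approximating the minimum loss of a feasible instance within a factor $m^{1-\varepsilon}$. The networks are paths of identical lines with unit voltages and finitely many types of nodes. Thus the hardness needs no cycles, branching, reactive constraints or large numbers. Our second result shows that, at $\overline\theta=\alpha$, the exact relaxation may require exponentially many digits of precision.

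Both results rest on one observation: a line operated at the angle $\alpha$ squares small deviations of the power that crosses it. Repeated squaring is a classical source of bad semi-definite programs [see Porkolab and Khachiyan (1997) and Sturm (2000)], and our second result realizes it in a power network. The new ingredient of the first result is to compute with the *logarithm* of a deviation. Finitely many types of nodes suffice to double this logarithm, halve it, add a binary number to it and make a free choice. The deviations become extremely small, so the hardness concerns exactly enforced constraints. When violations of size $\varepsilon$ are tolerated, Bienstock and Muñoz (2018) obtain linear programs of size polynomial in $m$ and $1/\varepsilon$ on trees.

Section 2 describes the model. Section 3 studies one line, and Sect. 4 assembles lines into blocks. The hardness theorem is proved in Sect. 5. Section 6 treats the case $\overline\theta=\alpha$, and Sect. 7 lists some open questions.

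## 2 Modeling of the network

### 2.1 Physical formulation

We use the model of Desveaux and Handa (2023), restricted to a path with nodes $1,\dots,m$. All voltage magnitudes equal 1. All lines have the admittance $y=g-jb$, with $b>g>0$, and the angle limit $\overline\theta\in(0,\pi/2]$. We set $\rho=|y|$ and $\alpha=\arctan(b/g)\in(\pi/4,\pi/2)$.

Line $i$ joins nodes $i$ and $i+1$. Its angle $\theta_i$ is *admissible* if $|\theta_i|\le\overline\theta$. The active power entering this line is $f(\theta_i)$ at node $i$ and $f(-\theta_i)$ at node $i+1$, where

$$f(\theta)=g(1-\cos\theta)+b\sin\theta=g-\rho\cos(\alpha+\theta).$$

The loss of the line is $\ell(\theta_i)$, with $\ell(\theta)=f(\theta)+f(-\theta)=2g(1-\cos\theta)$. With the convention $\theta_0=\theta_m=0$, the problem is

$$
\begin{aligned}
J^\star=\min\ &\sum_{i=1}^{m}P_i=\sum_{i=1}^{m-1}\ell(\theta_i)\\
\text{s.t. }\ &P_i=f(-\theta_{i-1})+f(\theta_i)\in[\underline P_i,\overline P_i],&&1\le i\le m,\\
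&|\theta_i|\le\overline\theta,&&1\le i\le m-1.
\end{aligned}\tag{OPF}
$$

An interval reduced to one point represents a fixed injection.

### 2.2 Semi-definite relaxation

The variable of the relaxation is a Hermitian matrix $\boldsymbol W\succeq0$ with unit diagonal. The flow from $i$ to a neighbor $k$ is

$$F_{ik}=g-g\operatorname{Re}W_{ik}+b\operatorname{Im}W_{ik}.$$

The relaxation minimizes $\sum_iP_i$, where $P_i=\sum_{k\sim i}F_{ik}$, under the bounds on $P_i$ and the constraints $F_{ik}+F_{ki}\le\ell(\overline\theta)$. Problem (OPF) corresponds to the matrices of rank one, with $W_{i,i+1}=e^{j\theta_i}$.

By Theorem 6 of Desveaux and Handa (2023), if $\overline\theta\le\alpha$ and (OPF) is feasible, then every solution of the relaxation has rank one and yields a solution of (OPF).

### 2.3 Reformulation in terms of deviations

**Definition 1** A *word* is a finite sequence of admissible *reference angles* $\omega_1,\omega_2,\dots$ It represents a path in which the node between lines $i$ and $i+1$ has the fixed injection $f(-\omega_i)+f(\omega_{i+1})$. A *state* of the word is a choice of admissible angles that produces these injections.

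A line with reference angle $\omega$ and actual angle $\theta$ has *input* $x$ and *output* $x'$ defined by

$$x=f(\theta)-f(\omega),\qquad x'=f(-\omega)-f(-\theta).$$

The equation at an inner node says exactly that the output of one line is the input of the next. The input of a word is that of its first line, and its output is that of its last line. Concatenating words therefore composes their input–output relations.

## 3 Network of one line

Until the end of Sect. 5, the numbers $g$, $b$ and $\overline\theta\in(\alpha,\pi/2]$ are fixed. All constants, including those in $O(\cdot)$, depend only on them and on the choice made in Lemma 2. We set

$$\widehat\theta=2\alpha-\overline\theta\in(0,\alpha).$$

The function $f$ is strictly decreasing on $[-\overline\theta,-\alpha]$, strictly increasing on $[-\alpha,\overline\theta]$, and symmetric about $-\alpha$. It is negative on $[-\overline\theta,0)$, and $f(-\widehat\theta)=f(-\overline\theta)$.

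### 3.1 Response to a small input

We introduce

$$\Gamma(\omega)=\frac{\sin(\alpha-\omega)}{\sin(\alpha+\omega)},\qquad \kappa=\frac1{2\rho\sin^22\alpha}.$$

**Lemma 1** *Consider a line with reference angle $\omega$, $|\omega|<\overline\theta$, and a sufficiently small input $x$.*

1. *If $\omega\ne-\alpha$, exactly one angle near $\omega$ has input $x$, and it depends continuously on $x$. If $\omega>-\widehat\theta$, no other admissible angle has input $x$.*
2. *If $\omega\neq\pm\alpha$, the output of this angle is $\Gamma(\omega)\,x\,(1+O(x))$.*
3. *If $\omega=\alpha$, the output is $-\kappa x^2(1+O(x))$.*
4. *If $\omega=-\alpha$, no angle has input $x<0$, and only $-\alpha$ has input $0$. Exactly two admissible angles have input $x>0$. They depend continuously on $x$, and their outputs are $\pm\sqrt{x/\kappa}\,(1+O(\sqrt x))$.*

**Proof** The derivative $f'(\theta)=\rho\sin(\alpha+\theta)$ vanishes on $[-\overline\theta,\overline\theta]$ only at $-\alpha$. Moreover, $f$ takes each value greater than $f(-\widehat\theta)$ at most once on this interval. This gives statement 1, and statement 2 follows from $\Gamma(\omega)=f'(-\omega)/f'(\omega)$.

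Write $\theta=\omega+h$. For $\omega=\alpha$, we have $x=\rho h\sin2\alpha+O(h^2)$ and $x'=-\rho(1-\cos h)$. For $\omega=-\alpha$, we have $x=\rho(1-\cos h)$ and $x'=\rho h\sin2\alpha+O(h^2)$. Eliminating $h$ gives statements 3 and 4. □

### 3.2 Choice of the reference angles

**Lemma 2** *There exist $\beta\in(0,\widehat\theta)$ and $\tau\in(0,\overline\theta-\alpha)$ such that*

$$f(\alpha)-f(\beta)=f(\alpha+\tau)-f(\alpha-\tau).\tag{1}$$

*If $y=3-4j$, both angles can be chosen with rational sine and cosine.*

**Proof** The right-hand side equals $2\rho\sin2\alpha\sin\tau$. It increases from $0$ to $f(\overline\theta)-f(\widehat\theta)$ as $\tau$ goes from $0$ to $\overline\theta-\alpha$. Since $0<f(\alpha)-f(\widehat\theta)<f(\overline\theta)-f(\widehat\theta)$, every $\beta$ in some interval $(\beta_0,\widehat\theta)$ with $\beta_0\ge0$ is suitable.

For $y=3-4j$, Eq. (1) reads $25\cos(\alpha+\beta)=48\sin\tau-7$. With $u=\tan(\tau/2)$ and $v=\frac{25}8(1+u^2)\sin(\alpha+\beta)$, it gives

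$$v^2=3(u^2-3u+1)(3u^2+16u+3).$$

The quartic has distinct roots, so its smooth model is an elliptic curve $E$ over $\mathbb Q$, with origin $(0,3)$. The formulas

$$X=-\frac{264\,u}{(u-1)^2},\qquad Y=\frac{264\,v\,(u+1)}{(u-1)^3}$$

define a non-constant map from $E$ to the elliptic curve

$$E':\quad Y^2=(X+264)(X-36)(X-66).$$

Hence $E$ and $E'$ are isogenous over $\mathbb Q$ and have the same rank. The point $(7/24,143/64)$ of $E$ is sent to a point with $X=-44352/289$. By the Nagell–Lutz theorem, the affine rational torsion points of $E'$ have integer coordinates [see Silverman (2009)]. The rank is therefore positive.

It follows that $2E(\mathbb Q)$ is an infinite subgroup of the identity component of $E(\mathbb R)$. This component is a circle, so the subgroup is dense in it. As $\beta$ decreases from $\alpha$ to $\beta_0$, the point $(u,v)$ describes an arc starting at the origin. Thus $u$ and $v$ are rational for some $\beta\in(\beta_0,\widehat\theta)$. Then $\tau$ and $\alpha+\beta$ have rational sine and cosine. So does $\beta$, because $e^{j\alpha}=(3+4j)/5$. □

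We fix such $\beta$ and $\tau$, and we set $\lambda=\Gamma(\beta)\in(0,1)$.

**Definition 2** The *level* of a number $x\ne0$ is the real number $L$ such that $\kappa|x|=\lambda^L$.

Small numbers have large levels. For an input of large level $L$, Lemma 1 gives the following behavior for four particular lines.

| Line | Reference angle | Level of the output | Sign of the output |
|---|---|---|---|
| $\mathsf G$ | $\beta$ | $L+1+O(\lambda^L)$ | that of the input |
| $\mathsf N$ | $\alpha+\tau$ | $L+O(1)$ | opposite to the input |
| $\mathsf S$ | $\alpha$ | $2L+O(\lambda^L)$ | negative |
| $\mathsf R$ | $-\alpha$ | $L/2+O(\lambda^{L/2})$ | either; the input must be positive |

For each of them, the input $0$ forces the output $0$.

## 4 Networks of several lines

### 4.1 A binary choice

Let $\mathsf K$ be the word $(-\alpha+\tau,\ \alpha,\ -\beta,\ \alpha+\tau)$.

**Lemma 3** *For the word $\mathsf K$, the input $0$ forces the output $0$. For a negative input of sufficiently large level $L$, every state has a non-zero output, of level $2L+O(1)$ or $L/2+O(1)$. Both cases occur.*

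**Proof** Consider the second word

$$\mathsf K'=(-\alpha-\tau,\ \beta,\ -\alpha,\ \alpha-\tau).$$

The two words have the same inner injections. For the first and third nodes this is (1), and at the second node both injections are $f(-\alpha)+f(-\beta)$. Since $f(-\alpha+\tau)=f(-\alpha-\tau)$, the two words also assign the same input and output to any state.

For a small input, the first line has exactly two admissible angles, one near $-\alpha+\tau$ and one near $-\alpha-\tau$.

In the first case, we apply Lemma 1 along $\mathsf K$. The last three reference angles exceed $-\widehat\theta$, so the remaining angles exist and are unique. The second line doubles the level, and the other three change it by $O(1)$.

In the second case, we apply Lemma 1 along $\mathsf K'$. Since $\Gamma(-\alpha-\tau)<0<\Gamma(\beta)$, a negative input reaches the third line as a positive input. This line halves the level, and the other three change it by $O(1)$. The second and fourth lines create no further branch, because their reference angles exceed $-\widehat\theta$.

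In both cases, the input $0$ gives the output $0$. □

### 4.2 Arithmetic on levels

Fix a positive integer $q$ such that $\lambda^q\le2^{-8}$. Let $k$ be a large integer, and put $L_0=qk$.

Let $e\in\{-1,0,1\}$, and let $c\in[0,L_0]$ be a multiple of $2^{-k}$. Write $c=c_0+\sum_{i=1}^kc_i2^{-i}$, where $c_0$ is an integer and $c_1,\dots,c_k\in\{0,1\}$. With powers denoting repetition, we define two *blocks* of $O(k)$ lines:

$$
\begin{aligned}
\mathsf A(e,c)&=\mathsf S^{k+e}\,\mathsf N\,(\mathsf G^{c_k}\mathsf R)(\mathsf G^{c_{k-1}}\mathsf R)\cdots(\mathsf G^{c_1}\mathsf R)\,\mathsf G^{c_0},\\
\mathsf C&=\mathsf S^k\,\mathsf K\,\mathsf S\,\mathsf N\,\mathsf R^k.
\end{aligned}
$$

**Lemma 4** *Let $k$ be sufficiently large. For each block, the input $0$ forces the output $0$. For a non-zero input of level $L\ge L_0/2$, the following holds.*

1. *The block $\mathsf A(e,c)$ has exactly two states. Their outputs have opposite signs, depend continuously on the input, and have level $2^eL+c+O(2^{-k})$.*
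2. *Every state of $\mathsf C$ has a non-zero output, of level $\sigma L+O(2^{-k})$ with $\sigma\in\{1,4\}$. Each value of $\sigma$ occurs with each sign of the output.*

**Proof** The claim about the input $0$ holds for every factor, hence for the blocks.

The output of $\mathsf S$ is negative. Therefore $\mathsf K$ receives a negative input, and $\mathsf N$ delivers a positive output. Each line $\mathsf R$ except the last must deliver its positive output, since the next line $\mathsf R$ rejects negative inputs. The last one may deliver either sign. With Lemmas 1 and 3, this describes all the states, provided the levels stay large.

If the error terms are ignored, the output level of $\mathsf A(e,c)$ is $2^eL+c$. That of $\mathsf C$ is $2^k\cdot2^{\pm1}\cdot2\cdot2^{-k}L$, which is $4L$ or $L$. All intermediate levels are then at least $L_0/4$.

As long as the true levels are at least $L_0/4-O(1)$, each line $\mathsf G$, $\mathsf S$ or $\mathsf R$ commits an error $O(\lambda^{L_0/4})=O(4^{-k})$. Inside the block, such an error is multiplied by at most $2^{k+2}$. The errors $O(1)$ of $\mathsf K$ and $\mathsf N$ are at most doubled. By induction along the block, the true levels thus stay within $O(1)$ of the ideal ones.

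At the end of the block, each error $O(4^{-k})$ has been multiplied by at most $4$, and those of $\mathsf K$ and $\mathsf N$ by at most $2^{1-k}$. The total error is $O(k4^{-k}+2^{-k})=O(2^{-k})$. □

### 4.3 The ends of the path

We now need an end section whose output is either zero or has a prescribed level, and for which the output zero is expensive. For integers $M\ge1$ and $1\le p\le k$, we define the *source*

$$\mathsf U(M,p)=\mathsf G^{M+r}\,(\overline\theta,-\overline\theta)\,\mathsf G^{L_0-r'}\,\mathsf A(0,c')\,\mathsf A(-1,L_0/2)^p,$$

in which the constraints of the first $M$ nodes are replaced by

$$P_1\in[0,f(\beta)],\qquad P_i\in[0,\ell(\beta)]\quad(2\le i\le M).\tag{2}$$

The reference angles still form a state, with output $0$.

**Lemma 5** *There exist integers $r,r'\ge1$, a dyadic number $c'\ge0$ and a constant $\gamma>0$, all independent of $M$, $p$ and $k$, such that the following holds for $k$ sufficiently large.*

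1. *If the output of $\mathsf U(M,p)$ is $0$, then $\theta_1=\dots=\theta_M=\beta$.*
2. *Every non-zero output has level $L_0+O(2^{-p})$.*
3. *Some state with $\theta_1=\dots=\theta_M=0$ has a non-zero output.*
4. *If $M=1$ and $p\le k/2$, every positive number whose level is within $\gamma2^{-p}$ of $L_0$ is an output.*

**Proof**

**1st step: a chain of lines $\mathsf G$.** Across a node with injection $\ell(\beta)$, an angle $\theta\in[0,\overline\theta]$ is followed by the angle $T(\theta)$ defined by

$$f(T(\theta))=\ell(\beta)-f(-\theta)=f(\theta)+\ell(\beta)-\ell(\theta).$$

For $\theta<\beta$, this gives $\theta<T(\theta)<\beta$. For $\theta>\beta$, the inequality $\beta<\widehat\theta$ implies $f(-\theta)<f(-\beta)$, and so $\beta<T(\theta)<\theta$. The iterates $T^n$ therefore converge monotonically to $\beta$. By Dini's theorem, the convergence is uniform on $[0,\overline\theta]$. The map $T$ is at most two-to-one, is strictly increasing on $[0,\beta]$, and satisfies $T'(\beta)=\lambda$.

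**2nd step: the first $M+r+1$ lines.** From (2) and $f(\theta_i)=P_i-f(-\theta_{i-1})$, we obtain by induction $\theta_i\in[0,\beta]$ for $i\le M$. Moreover, $\theta_i=\beta$ is possible only if all earlier angles equal $\beta$. The choice $\theta_1=\dots=\theta_M=0$ satisfies (2).

The output of line $M+r$ is $f(T^{r+1}(\theta_M))-f(\beta)$. As $\theta_M$ goes from $0$ to $\beta$, it increases from some value $-\eta$ to $0$, and $\eta\to0$ as $r\to\infty$. We require $\eta<f(\overline\theta)-f(\alpha)$. The next line, whose reference angle is $\overline\theta$, then has a unique angle, which lies in $(\alpha,\overline\theta]$. Its output $z\ge0$ is a continuous, strictly decreasing function of $\theta_M$. It vanishes only for $\theta_M=\beta$, and tends uniformly to $0$ as $r\to\infty$.

**3rd step: separation of two branches.** The next angle solves $f(\theta)=f(-\overline\theta)+z$. There are two possibilities.

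- $\theta=-\overline\theta$. This requires $z=0$, hence $\theta_1=\dots=\theta_M=\beta$. All subsequent outputs are $0$.
- $\theta$ is the unique solution with $\theta\ge-\widehat\theta$. For $r$ large, it exists for every $\theta_M\in[0,\beta]$, and its output is close to $f(\overline\theta)-f(\widehat\theta)$.

In the second case, the angle $\chi$ of the following line $\mathsf G$ is such that $f(\chi)$ is close to $f(\beta)+f(\overline\theta)-f(\widehat\theta)$. This number lies strictly between $f(\beta)$ and $f(\overline\theta)$. We can thus fix $r$ so that $\chi$ is a continuous injective function of $\theta_M\in[0,\beta]$, with values in $(\beta,\overline\theta)$.

**4th step: the level on the second branch.** After $n$ lines $\mathsf G$, the output is $f(T^n(\chi))-f(\beta)>0$. The map $T$ is analytic near its fixed point $\beta$, with multiplier $\lambda\in(0,1)$. By Koenigs' theorem [see Milnor (2006), Sect. 8], there is an analytic function $\phi$ near $\beta$ with

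$$\phi(\beta)=0,\qquad\phi'(\beta)=1,\qquad\phi\circ T=\lambda\phi.$$

Choose $n_0$ so that all values of $T^{n_0}(\chi)$ lie in an interval around $\beta$ where $\phi$ is strictly increasing. As $n\to\infty$, the level of the output is $n+\Psi(\theta_M)+o(1)$, uniformly in $\theta_M$, where

$$\Psi=\log_\lambda\big(\kappa f'(\beta)\,\lambda^{-n_0}\,\phi(T^{n_0}(\chi))\big).$$

The function $\Psi$ is continuous on $[0,\beta]$. It is not constant, since $\chi$ is injective and $T$ is at most two-to-one.

Choose a dyadic number $\psi$ strictly between the extrema of $\Psi$ and a positive integer $r'\ge\psi$. Put $c'=r'-\psi$. By Lemma 4, on the second branch the output of the source is non-zero and has level

$$L_0+2^{-p}\big(\Psi(\theta_M)-\psi+o(1)\big)+O(2^{-k}).$$

Statements 1, 2 and 3 follow. If $M=1$, then $\theta_M$ ranges over all of $[0,\beta]$, and the positive output depends continuously on it. Since $\Psi-\psi$ takes both signs, the intermediate value theorem gives statement 4. □

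The beginning of the source already gives an unconditional lower bound for the relaxation.

**Proposition 1** *For $\overline\theta\in(\alpha,\pi/2]$, there are feasible instances of (OPF) with $J^\star=\Omega(m)$ whose relaxation has value $O(1)$. This remains true if the limit of every line but one is lowered to $\alpha$.*

**Proof** Keep the first $M+r+1$ lines of the source, and fix the injection of the last node at $f(-\overline\theta)$. The reference angles are feasible. The last constraint means $z=0$, so $J^\star\ge M\ell(\beta)$.

Now take $\theta_1=\dots=\theta_M=0$ and $\theta_{M+i}=T^i(0)$ for $1\le i\le r$. Let $\boldsymbol W_1$ and $\boldsymbol W_2$ be the matrices of rank one obtained by giving the last line the angles $\overline\theta$ and $\widehat\theta$. Both satisfy the constraint of the last node. Set $t=\eta/(f(\overline\theta)-f(\widehat\theta))\in(0,1)$. In $(1-t)\boldsymbol W_1+t\boldsymbol W_2$, the power sent into the last line is $f(\overline\theta)-\eta$, as the preceding node requires. This matrix is therefore feasible for the relaxation, with loss at most $(r+1)\ell(\overline\theta)$. Only the last line uses an angle above $\alpha$. □

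## 5 Hardness beyond the critical angle

Given a finite list $\mathcal B$ of compact intervals, a *$\mathcal B$-instance* is an instance of (OPF) in which every $[\underline P_i,\overline P_i]$ belongs to $\mathcal B$. It is encoded by a string of $m$ letters over a finite alphabet.

**Theorem 6** *Let $b>g>0$ and $\arctan(b/g)<\overline\theta\le\pi/2$. There exist a list $\mathcal B$ of at most 21 intervals and a constant $c>0$ with the following properties.*

1. *Deciding whether a $\mathcal B$-instance is feasible is NP-hard.*
2. *For every $\varepsilon\in(0,1)$, it is NP-hard to distinguish feasible $\mathcal B$-instances with $J^\star\le m^\varepsilon$ from those with $J^\star\ge cm$, even when a feasible point is supplied.*
3. *If $y=3-4j$ and $\overline\theta$ has rational sine and cosine, all endpoints in $\mathcal B$ can be taken rational. Both problems are then strongly NP-hard.*

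**Proof** We reduce from Subset Sum, which is NP-complete (Karp 1972): given positive integers $a_1,\dots,a_n$ and $a$, decide whether some subfamily of the $a_i$ has sum $a$.

Let $\nu\ge n$ be an integer such that $a$ and $\sum_ia_i$ are less than $2^\nu$. We take $\nu$ linear in the size of the instance and larger than a suitable constant. We set

$$\delta=2^{-5\nu},\qquad s=5\nu(n+1),\qquad k=4s,$$

so that $\delta^{n+1}=2^{-s}$, and

$$\Lambda=L_0+\sum_{i=1}^n\delta^i+\delta^{n+1}\Big(3a+\sum_{i=1}^na_i\Big).$$

**1st step: the network.** The *left word* is $\mathsf U(M,k)$, followed for $i=1,\dots,n$ by

$$\mathsf C\ \ \mathsf A(0,4^i\delta^{n+1}a_i)\ \ \mathsf C\ \ \mathsf A(0,4^i\delta^i).$$

The *right word* is

$$\mathsf U(1,2s)\ \ \mathsf A(0,\Lambda-L_0)\ \ \mathsf A(1,0)^{2n}.$$

The numbers added by the displayed blocks $\mathsf A$ are multiples of $2^{-s}$ in $[0,1]$, so these blocks are well defined.

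We lay the left word from the left end of the path and the right word from the right end. Each measures its angles in its own direction. Both end with a line $\mathsf R$, and we join them at a node with fixed injection $2f(\alpha)$. A feasible point of (OPF) is then exactly a pair of states whose outputs satisfy

$$x_{\rm left}+x_{\rm right}=0.\tag{3}$$

In particular, the reference angles form a feasible point.

The number $m_0$ of lines other than the first $M$ is $O(k^2)$ and does not depend on $M$. The ordered pairs of consecutive reference angles that can occur are listed below.

| First angle | Second angle |
|---|---|
| $\beta$ | $\beta,\ \alpha,\ -\alpha,\ \overline\theta$ |
| $\alpha$ | $\alpha,\ \alpha+\tau,\ -\alpha+\tau,\ -\beta$ |
| $-\alpha$ | $\beta,\ \alpha,\ -\alpha$ |
| $\alpha+\tau$ | $\beta,\ \alpha,\ -\alpha$ |
| $-\alpha+\tau$ | $\alpha$ |
| $-\beta$ | $\alpha+\tau$ |
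| $\overline\theta$ | $-\overline\theta$ |
| $-\overline\theta$ | $\beta$ |

They give at most 18 fixed injections, which include $2f(\alpha)$. The list $\mathcal B$ consists of these, the two intervals in (2), and $\{0\}$.

**2nd step: the levels on the left.** Consider a state of the left word with non-zero output. By Lemma 4, the output of its source is non-zero. By Lemma 5, that output has level $L_0+O(2^{-k})$. Let $\sigma_i,\sigma_i'\in\{1,4\}$ be the factors of the two blocks $\mathsf C$ of index $i$, and define

$$L_i=\sigma_i'\big(\sigma_iL_{i-1}+4^i\delta^{n+1}a_i\big)+4^i\delta^i.$$

The ideal levels never decrease from one block to the next, so Lemma 4 applies throughout. Each error is multiplied by at most $16^n$. The level of $x_{\rm left}$ is therefore

$$L_n+O(n16^n2^{-k})=L_n+O(2^{-3s}).\tag{4}$$

Conversely, by Lemmas 4 and 5, every choice of factors is realized by a state with $\theta_1=\dots=\theta_M=0$ and $x_{\rm left}<0$.

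Put $\Pi_i=\prod_{l>i}(\sigma_l\sigma_l'/4)$ for $0\le i\le n$. Solving the recurrence gives

$$4^{-n}L_n-\Lambda=L_0(\Pi_0-1)+\sum_{i=1}^n\delta^i(\Pi_i-1)+\delta^{n+1}\Big(\sum_{i=1}^n(\Pi_i\sigma_i'-1)a_i-3a\Big).\tag{5}$$

Suppose that some $\Pi_i$ differs from $1$, and take the least such $i$. As $\Pi_i$ is an integer power of $4$, the corresponding term has absolute value at least $\frac34\delta^i$. The later terms contribute at most

$$\delta^{i+1}\big(n4^n+4^{n+1}2^\nu+3\cdot2^\nu\big)\le\delta^{i+1}2^{4\nu}\le\tfrac14\delta^i.$$

The absolute value of (5) is then at least $\frac12\delta^i\ge2^{-s}$.

Otherwise, each pair $(\sigma_i,\sigma_i')$ is $(1,4)$ or $(4,1)$, and (5) equals

$$3\cdot2^{-s}\Big(\sum_{i:\ \sigma_i'=4}a_i-a\Big).$$

Consequently, if the Subset Sum instance has a solution, some choice gives $L_n=4^n\Lambda$. If it has none, every choice gives $|L_n-4^n\Lambda|\ge4^n2^{-s}$.

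**3rd step: the levels on the right.** If the right source has a non-zero output of level $L$, then by Lemma 4 the level of $x_{\rm right}$ is

$$4^n\Lambda+4^n(L-L_0)+O(2^{-3s}).$$

By statement 2 of Lemma 5, every non-zero value of $x_{\rm right}$ has level within $O(4^n2^{-2s})$ of $4^n\Lambda$. By statement 4 of that lemma and the continuity in Lemma 4, every positive number with level within $\frac\gamma2\,4^n2^{-2s}$ of $4^n\Lambda$ is a value of $x_{\rm right}$.

**4th step: the two cases.** Suppose that the Subset Sum instance has no solution. By (4) and the last two steps, non-zero left and right outputs never have the same level. Equation (3) thus forces $x_{\rm left}=0$. By Lemma 4, the output of the left source is $0$. Lemma 5 then gives $\theta_1=\dots=\theta_M=\beta$ at every feasible point, so

$$J^\star\ge M\ell(\beta).$$

Suppose that it has a solution. Some left state has $\theta_1=\dots=\theta_M=0$ and a negative output of level $4^n\Lambda+O(2^{-3s})$. By the 3rd step, the opposite of this output is a right output. We obtain a feasible point whose first $M$ lines have no loss, so

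$$J^\star\le m_0\,\ell(\overline\theta).$$

For statement 2, take $M=m_0^{\lceil2/\varepsilon\rceil}$. The construction takes polynomial time. For $\nu$ large, we have $M\ge m/2$ and $m_0\ell(\overline\theta)\le m_0^2\le m^\varepsilon$. Hence $c=\ell(\beta)/2$ is suitable.

For statement 1, take $M=1$ and replace the interval of the first node by $\{0\}$. This forces $\theta_1=0$. The resulting instance is feasible exactly when the Subset Sum instance has a solution.

For statement 3, Lemma 2 lets all reference angles have rational sine and cosine. The endpoints in $\mathcal B$ and the thermal limit $\ell(\overline\theta)$ then form a fixed finite set of rational numbers. □

Statement 2, applied with $\varepsilon/2$, rules out a polynomial-time approximation within a factor $m^{1-\varepsilon}$ unless P = NP.

The exponent is the best possible if the relaxation can be solved exactly. Let $J_\alpha$ be the optimal value when all limits are lowered to $\alpha$, with $J_\alpha=+\infty$ in case of infeasibility. The theorem of Desveaux and Handa obtains $J_\alpha$ from one SDP. A point with an angle outside $[-\alpha,\alpha]$ has loss at least $\ell(\alpha)$, so every feasible instance satisfies

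$$\min\{J_\alpha,\ell(\alpha)\}\le J^\star\le\min\{J_\alpha,(m-1)\ell(\overline\theta)\}.$$

These two bounds are within a factor $O(m)$ of each other.

## 6 Precision at the critical angle

### 6.1 A doubly exponential lower bound

We now take $y=3-4j$ and $\overline\theta=\alpha$, so that the exactness theorem applies. Here $f(\alpha)=22/5$, $f(-\alpha)=-2$ and $\ell(\alpha)=12/5$. We consider $m-1$ generators feeding one load:

$$P_1\in[0,22/5],\qquad P_i\in[0,12/5]\quad(1<i<m),\qquad P_m=-2.\tag{6}$$

**Theorem 7** *For the instance (6), Problem (OPF) and its relaxation both have the value $J^\star=\frac{12}5(m-1)$. For each $1\le p\le m-1$, there is a matrix of rank one that satisfies every constraint except $P_m=-2$, has*

$$0\le P_m+2\le\frac{32}5\Big(\frac5{16}\Big)^{2^p},$$

*and has loss $\frac{12}5p+P_m\le\frac p{m-1}J^\star$.*

**Proof** In the relaxation, $|W_{i,i+1}|\le1$. Hence $F_{i+1,i}\ge g-\rho=-2$, with equality only for $W_{i,i+1}=e^{j\alpha}$. The load imposes equality for $i=m-1$. If equality holds for some $i>1$, then

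$$F_{i,i-1}=P_i-22/5\le-2,$$

so it holds for $i-1$. Every line therefore has loss $12/5$. Since the angles $\theta_i=\alpha$ are feasible, both values equal $\frac{12}5(m-1)$.

Now set $P_i=0$ and $\theta_i=0$ for $i<m-p$, and $P_i=12/5$ for $m-p\le i<m$. Let $2-d_n$ be the power that reaches node $m-p+n$ from the left, so that $d_0=2$. If $d_n\in[0,2]$, the next line receives $22/5-d_n$. Its angle is $\alpha-h$ for some $h\in[0,\alpha]$. As $f'\ge4$ on $[0,\alpha]$, we have $h\le d_n/4$, and

$$0\le d_{n+1}=5(1-\cos h)\le\frac5{32}d_n^2.$$

By induction, $\frac5{32}d_p\le(5/16)^{2^p}$. Finally $P_m=-2+d_p\le0$, and the loss is the sum of the injections. □

With $p=\lfloor(m-1)/2\rfloor$, a violation of size $2^{-2^{\Omega(m)}}$ at least halves the optimal value.

Dual certificates are correspondingly large. Let $m\ge5$, and suppose that a multiplier $\mu$ satisfies

$$\sum_iP_i+\mu(P_m+2)\ge J^\star/2$$

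for all $\boldsymbol W$ meeting the other constraints. Theorem 7 with $p=\lfloor(m-1)/4\rfloor$ gives $\mu d_p\ge J^\star/4\ge12/5$. Thus $\mu\ge\frac38(16/5)^{2^p}$, a number with exponentially many binary digits.

### 6.2 Illustration of Theorem 7

Table 1 evaluates the formulas of Theorem 7 on a path of 37 nodes. A feasibility test with tolerance $10^{-15}$ accepts a matrix of rank one whose loss is less than one eighth of the true optimum.

**Table 1** Nearly feasible points of instance (6) for $m=37$

| Generators in use | Bound on the violation | Loss (rounded) |
|---|---|---|
| 3 | $6\cdot10^{-4}$ | 5.2 |
| 4 | $6\cdot10^{-8}$ | 7.6 |
| 5 | $5\cdot10^{-16}$ | 10.0 |
| 10 | $10^{-516}$ | 22.0 |
| 36 (exact solution) | 0 | 86.4 |

## 7 Conclusion

We have shown that the angle condition of Desveaux and Handa (2023) cannot be raised, even for paths of identical lines with unit voltages. Up to $\alpha=\arctan(b/g)$, their theorem makes the SDP exact on every feasible instance. For any limit in $(\alpha,\pi/2]$, the SDP can be wrong by a factor of order $m$, and no polynomial-time algorithm achieves a factor $m^{1-\varepsilon}$ unless P = NP. At $\alpha$ itself, exactness holds but may require exponentially many digits.

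These are worst-case results. They use angles above $45^\circ$ and constraints that are enforced exactly. They leave two questions open:

- Is feasibility of $\mathcal B$-instances in NP? The feasible points built here involve doubly exponentially small quantities, so they are not obviously short certificates.
- When $\overline\theta=\alpha$, can the optimal value of a feasible tree instance be approximated in polynomial time? Theorem 7 rules out simply relaxing the constraints by a tolerance with polynomially many digits, but it does not rule out symbolic preprocessing.
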